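# Optimal Classical and Quantum Algorithms for the Pathwise Lasso on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doriguello, Lim, Pun, Rebentrost and Vaidya observed that, on a Gaussian design $\mathbf X\in\mathbb R^{n\times d}$, an approximate Lasso path becomes cheaper to compute when the vector of observations $\mathbf y$ is sparse. We ask which property of $\mathbf y$ sets the cost. For every fixed $\mathbf y$, we determine the classical and quantum query complexities of the exact path up to factors $d^{o(1)}$. They are given by closed formulas in the tail norms of $\mathbf y$, and the ratio $\|\mathbf y\|_1/\|\mathbf y\|_2$ can overestimate them polynomially. In particular, the entire exact path never needs more than $(n\sqrt d+n^2)d^{o(1)}$ quantum queries, which is optimal for flat $\mathbf y$. We also prove matching bounds for approximate paths, where a constant tolerance lowers the exponent of $d$. Finally, when $\mathbf y$ may depend on $\mathbf X$, we find each joining time exactly in quantum time $\widetilde O(\sqrt{nd}+n^{3/2})$, with no incoherence assumption.

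## 1 Introduction

When a regression problem has many more features than observations, few features ever enter a sparse model, and most of the work goes into ruling out the others. The standard sparse estimator is the Lasso,
$$\hat{\boldsymbol\beta}(\lambda)\in\arg\min_{\boldsymbol\beta\in\mathbb R^d}\mathcal L^{(\lambda)}(\boldsymbol\beta),\qquad \mathcal L^{(\lambda)}(\boldsymbol\beta)\triangleq\tfrac12\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1 .$$
Since a good penalty is rarely known in advance, one wants the solution for a whole range of $\lambda$. We study how much of $\mathbf X$ must be examined to obtain it.

### 1.1 The LARS algorithm and its quantum versions

The path $\lambda\mapsto\hat{\boldsymbol\beta}(\lambda)$ is piecewise linear. The LARS algorithm [2] follows it from kink to kink in time $O(nd)$ per iteration. Doriguello et al. [1] reduced the search in each iteration to quantum time $\widetilde O(n\sqrt d)$. They also considered *$\epsilon$-approximate paths*, whose points satisfy
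$$\mathcal L^{(\lambda)}(\widetilde{\boldsymbol\beta}(\lambda))-\min\mathcal L^{(\lambda)}\le\lambda\epsilon\|\widetilde{\boldsymbol\beta}(\lambda)\|_1. \tag{1}$$
For Gaussian $\mathbf X$ and fixed $\mathbf y$, they state a search cost of $\widetilde O\big((\|\mathbf y\|_1/\|\mathbf y\|_2)\sqrt d/\epsilon\big)$ per iteration, and a classical analogue linear in $d$.

This dependence on $\mathbf y$ is curious. By rotational invariance, the distribution of the path is the same for all unit vectors $\mathbf y$. Only the difficulty of finding it changes. *What is the true cost of the path, as a function of $\mathbf y$?*

### 1.2 Our work

Throughout, $\mathbf X$ has i.i.d. $\mathcal N(0,1)$ entries and $d^c\le n\le d^{1-c}$ for a constant $c>0$. Except in Result 3, $\mathbf y$ is fixed and known, with $\|\mathbf y\|_2=1$ and $|y_1|\ge\dots\ge|y_n|$. The symbols $\lesssim$ and $\approx$ hide factors $d^{o(1)}$.

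About $T\triangleq\min\{n,de^{-\lambda^2/2}\}$ variables enter the path above $\lambda$ (Theorem 6). Define angles in $[0,\pi/2]$ by
$$\sin^2\theta_k=y_k^2+\dots+y_n^2,\qquad \sin^2\phi=\frac{\ln T}{\ln d},$$
and exponents
$$E_1(\theta,\phi)\triangleq\sin^2\min\Big\{\theta+\phi,\frac\pi2\Big\},\qquad
E_2(\theta,\phi)\triangleq\begin{cases}\frac12\sin^2(\theta+\phi)&\text{if }\theta+\phi\le\arctan(2\tan\theta),\\[2pt] 1-\dfrac{\cos^2\phi}{1+\sin^2\theta}&\text{otherwise.}\end{cases}$$

**Result 1** (Informal version of Theorems 9 and 13). *For every $\mathbf y$, the number of queries necessary and sufficient to compute the exact path above $\lambda$ is*
$$\approx\max_{k\in[n]}k\,d^{E_1(\theta_k,\phi)}\ \text{ classically},\qquad \approx nT+\max_{k\in[n]}\sqrt k\,d^{E_2(\theta_k,\phi)}\ \text{ quantumly}.$$

Roughly, $d^{E_1}$ columns remain candidates once the first $k-1$ rows are known, and learning more about a candidate costs at least $k$ classical queries. The classical bottleneck is the last few variables, which enter although they look unpromising on those rows. Quantum search is cheaper when few items are sought, so its bottleneck can lie elsewhere. This gives the second case of $E_2$.

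An approximate path may substitute columns that are easier to find. Let $\mathbf x_{\ge k}=(x_k,\dots,x_n)$ and
$$C_\epsilon\triangleq\min_{\substack{\|\mathbf x\|_2\le1\\ \mathbf x^\top\mathbf y\ge1-\epsilon}}\ \max_{k:\ \mathbf x_{\ge k}\ne\mathbf 0}\ k\,(d/T)^{\|\mathbf x_{\ge k}\|_2^2}.$$

**Result 2** (Informal version of Theorems 10 and 14). *Let $\epsilon$ be constant and $\lambda\ge\sqrt{2\ln(d/n)}+2$. Up to an arbitrarily small change in $\epsilon$, an $\epsilon$-approximate path above $\lambda$ has classical query complexity $\approx TC_\epsilon$ and quantum query complexity $\approx T\sqrt{C_\epsilon}$.*

| Task | $\mathbf y=\mathbf e_1$ | $\mathbf y=\mathbf 1/\sqrt n$ |
|---|---|---|
| Exact, classical | $d+nT$ | $nd$ |
| Exact, quantum | $\sqrt{dT}+nT$ | $\sqrt{ndT}+nT$ |
| Approximate, classical | $T(d/T)^{(1-\epsilon)^2}$ | $nT(d/T)^{(1-\epsilon)^2}$ |
| Approximate, quantum | $T(d/T)^{(1-\epsilon)^2/2}$ | $\sqrt n\,T(d/T)^{(1-\epsilon)^2/2}$ |

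*Table 1: Total query complexities for two extreme vectors. Each entry is tight up to $d^{o(1)}$.*

Since $\sin^2\theta_k\le\|\mathbf y\|_1^2/k$, the exact path always costs $\lesssim\|\mathbf y\|_1\sqrt{dT}+nT$ quantum queries. The search term is a factor $\sqrt T$ below that of $T$ approximate iterations in [1]. Even this bound can be polynomially loose:

- If $y_k\propto k^{-1/2}$, then $\|\mathbf y\|_1\approx\sqrt n$, as for a flat vector. Yet for $T=d^{o(1)}$ the exact path is as cheap as for $\mathbf e_1$.
- If $y_1^2=1/2$ and the other entries are equal, the classical cost reaches $nd$ precisely at $T\approx\sqrt d$. The quantum cost for all $T\ge d^{1/10}$ is $\approx nT+\sqrt{dT}+\sqrt n\,d^{1/3}T^{2/3}$.

Our last result covers observations generated from the design, as in the linear model.

**Result 3** (Informal version of Theorem 15). *With high probability, for all $\mathbf y$ simultaneously, each joining time of the exact path can be found in quantum time $\widetilde O(\sqrt{nd}+n^{3/2})$.*

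### 1.3 Related work

Chen and de Wolf [4] gave quantum algorithms and lower bounds for a single constrained Lasso problem. Their lower bounds, like those of [1], use specially built $\pm1$ designs. The Gaussian analysis in [1] needs $\|\mathbf X_{\mathcal A}^+\mathbf X_{\mathcal A^c}\|_1<1$ for the active set $\mathcal A$. This fails once $|\mathcal A|\gg\sqrt n$, because the entries of $\mathbf X_{\mathcal A}^+\mathbf X_j$ are typically of order at least $n^{-1/2}$. We do not use that analysis.

Discarding features by marginal correlation is the idea behind sure screening and strong rules [12, 13]. The endpoint $\lambda\to0$ of our screening theorem is related to work on random linear programs [14]. Our search combines successive elimination with nested and variable-time amplitude amplification [6, 7], as is done for quantum bandits [8]. The optimisation over profiles resembles that of the generalised random energy model [15], and $E_1$ has the form of the reverse hypercontractive bound [16].

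The main quantum lower bound combines Belovs's use of the Hellinger distance [9] with a progress measure in the spirit of the recording method [10]. The $nT$ term follows Shi's influence argument [11].

## 2 Preliminaries

### 2.1 Notations

Let $\mathbf X_j$ be the $j$-th column of $\mathbf X$, and let $\|\cdot\|=\|\cdot\|_2$. Put
$$\boldsymbol\xi\triangleq\mathbf X^\top\mathbf y,\quad L\triangleq\sqrt{2\ln d},\quad \lambda_*\triangleq\sqrt{2\ln(d/n)},\quad \bar\lambda\triangleq\max\{\lambda,\lambda_*\},\quad \eta\triangleq(\ln d)^{-1/5}.$$
The $\xi_j$ are i.i.d. standard normal, $\lambda_*=\Theta(L)$, and $\cos\phi=\bar\lambda/L$. Asymptotics are for $d\to\infty$, uniformly in $n$, $\mathbf y$ and $\lambda$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We take $\lambda\le(1-3\eta)L$, which still allows $T=d^{o(1)}$.

**Fact 1** ([3]). *Almost surely, the Lasso solution is unique for all $\lambda>0$, for $\mathbf X$ and each of its column submatrices. It is characterised by the KKT conditions on $\mathbf r=\mathbf y-\mathbf X\hat{\boldsymbol\beta}$: $|\mathbf X_j^\top\mathbf r|\le\lambda$ for all $j$, and $\mathbf X_j^\top\mathbf r=\lambda\operatorname{sign}\hat\beta_j$ if $\hat\beta_j\neq0$.*

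These conditions show that $\mathbf r$ is the Euclidean projection of $\mathbf y$ onto $\lambda P$, where $P\triangleq\{\boldsymbol\kappa:\|\mathbf X^\top\boldsymbol\kappa\|_\infty\le1\}$.

### 2.2 Concentration bounds

For standard normal $g$, let $\Psi(t)\triangleq\mathbb P[|g|>t]$. For $t\ge0$ we have $e^{-t^2/2}/(2t+2)\le\Psi(t)\le e^{-t^2/2}$ and $|\Psi'(t)|\le(t+1)\Psi(t)$. So for given $0\le t\le(1-\eta)L$, w.h.p. $\approx de^{-t^2/2}$ indices have $\xi_j\ge t$, and likewise for $|\xi_j|$.

**Fact 2.** *For an absolute constant $C$, the following hold w.h.p.*

- (a) $\|\mathbf X\|_{\max}\le2L$ *and* $\|\boldsymbol\xi\|_\infty\le L$.
- (b) $\|\mathbf X_J\|^2\le C(n+|J|\ln d)$ *for all* $J\subseteq[d]$.
- (c) $\|\mathbf X\boldsymbol\beta\|\ge\frac14\sqrt n\|\boldsymbol\beta\|-9\sqrt{\ln d}\,\|\boldsymbol\beta\|_1$ *for all* $\boldsymbol\beta$.
- (d) *For all unit $\mathbf r$ and all $t$, the count $N(\mathbf r,t)\triangleq|\{j:|\mathbf X_j^\top\mathbf r|>t\}|$ satisfies*
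$$N(\mathbf r,t)\le2d\Psi(t)+Cn\ln d,\qquad d\Psi(t)\le2N(\mathbf r,t)+Cn\ln d.$$

Items (a) and (b) are union bounds over standard Gaussian tail estimates. Item (c) is [17, Theorem 1]. Item (d) is the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1] for complements of slabs, a class of VC dimension $O(n)$.

### 2.3 Computational model

We use the model of [1]: entries of $\mathbf X$ can be queried in superposition, vectors of length $n$ can be stored in QRAM, and rounding is ignored in algorithms. An algorithm must succeed with probability at least $2/3$ over $\mathbf X$ and its own randomness. We write $p=1$ for classical and $p=2$ for quantum algorithms.

The lower bounds allow any query of the form $\sum_{i,j}|i,j\rangle\langle i,j|\otimes U(X_{ij})$ with $U(\cdot)$ unitary, so a query may reveal any number of digits. For exact paths they only need the output coefficients to be within $d^{-20}$ of the truth.

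### 2.4 Quantum subroutines

**Fact 3** (Amplitude estimation [5]; see [1, Section 2.4]). *Suppose $\|\mathbf X\|_{\max}\le2L$, and let $\mathbf w$ be a stored unit vector supported on $k$ rows. Coherently in $j$, one can estimate $\mathbf X_j^\top\mathbf w$ to within $\zeta$, with failure probability $d^{-10}$, in time $\widetilde O(\sqrt k/\zeta)$. Only those $k$ rows are queried.*

**Lemma 4** (Nested search). *Consider coherent tests $1,\dots,m$ on an index $j\in[d]$, with costs $c_1,\dots,c_m$. Let $f_b(j)$ be the probability that $j$ passes the first $b$ tests. Given $d=F_0\ge\dots\ge F_m>0$, there is a procedure of cost $\widetilde O(\sum_bc_b\sqrt{F_{b-1}/F_m})$ that returns each $j$ with probability $sf_m(j)$, where $s$ does not depend on $j$. If $\sum_jf_b(j)\le F_b$ for all $b$, then $23^{-m}\le sF_m\le1$.*

*Proof.* Start from the uniform superposition, with $s_0=1/d$. At stage $b$, append test $b$. Then amplify using $h$ applications of the circuit so far or its inverse, where $h$ is the largest odd integer at most $\sqrt{F_{b-1}/F_b}$. This gives the stated cost. If the acceptance probability was $\sin^2\omega$, the accepting component is multiplied by $\sin(h\omega)/\sin\omega$ [5].

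Under the last hypothesis, inductively $\sin^2\omega\le s_{b-1}F_b\le h^{-2}$. Hence $h\omega\le\pi/2$, and the multiplier lies in $[2h/\pi,h]$. It follows that $s_bF_b/(s_{b-1}F_{b-1})\in[4/(9\pi^2),1]$. ∎

## 3 The Lasso path on a Gaussian design

Define the *gain* over the zero vector by
$$G_\lambda(\boldsymbol\beta)\triangleq\tfrac12-\mathcal L^{(\lambda)}(\boldsymbol\beta)=\boldsymbol\xi^\top\boldsymbol\beta-\lambda\|\boldsymbol\beta\|_1-\tfrac12\|\mathbf X\boldsymbol\beta\|^2 .$$
Its maximum $G_\lambda$ is nonincreasing in $\lambda$, and equals $\frac12\|\mathbf X\hat{\boldsymbol\beta}(\lambda)\|^2$ by the KKT conditions. Condition (1) is equivalent to
$$G_{(1-\epsilon)\lambda}(\widetilde{\boldsymbol\beta})\ge G_\lambda. \tag{2}$$
Let $s(\boldsymbol\beta)\triangleq\|\boldsymbol\beta\|_1^2/\|\boldsymbol\beta\|^2$.

**Lemma 5.** *On the event of Fact 2, the following hold.*

1. *If $s(\boldsymbol\beta)\le n/(72^2\ln d)$, then $G_\mu(\boldsymbol\beta)\le32L^2s(\boldsymbol\beta)/n$ for all $\mu\ge0$.*
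2. *For each given $\mu\ge\lambda_*+2$, except with probability $L^{-2}$, we have $G_\mu\le32L^6de^{-(\mu-1)^2/2}/n\le L^{-2}$.*
3. *Suppose the average of $\xi_j$ over a set $J$ of size $M$ is at least $\mu+\Delta$, with $\Delta>0$. For $\tau=\Delta/(C(n+M\ln d))$, we have $G_\mu(\tau\mathbf 1_J)\ge\Delta^2M/(2C(n+M\ln d))$.*

*Proof.* For item 1, Fact 2(c) gives $\|\mathbf X\boldsymbol\beta\|\ge\sqrt n\|\boldsymbol\beta\|/8$. So the gain is at most $L\sqrt{s(\boldsymbol\beta)}\|\boldsymbol\beta\|-n\|\boldsymbol\beta\|^2/128$. Maximise over $\|\boldsymbol\beta\|$.

For item 2, let $A=\{j:|\xi_j|>\mu-1\}$. By Markov's inequality, except with probability $L^{-2}$,
$$|A|\le L^2de^{-(\mu-1)^2/2}\le L^2ne^{-\lambda_*}.$$
The solution at $\mu$ has nonnegative gain, so
$$\mu\|\hat{\boldsymbol\beta}\|_1\le\boldsymbol\xi^\top\hat{\boldsymbol\beta}\le(\mu-1)\|\hat{\boldsymbol\beta}\|_1+L\sqrt{|A|}\,\|\hat{\boldsymbol\beta}\|.$$
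Thus either $\hat{\boldsymbol\beta}=\mathbf 0$, or $s(\hat{\boldsymbol\beta})\le L^2|A|$ and item 1 applies.

For item 3, Fact 2(b) bounds the gain below by $\tau\Delta M-\frac12\tau^2MC(n+M\ln d)$. ∎

We now show that marginal correlations nearly determine the support along the whole path, including the part where the fit approaches interpolation.

**Theorem 6.** *W.h.p., for all $\lambda>0$ and all $j$,*
$$|\xi_j|\le(1-\eta)\bar\lambda\implies\hat\beta_j(\lambda)=0,\qquad |\xi_j|\ge(1+\eta)\bar\lambda\implies|\hat\beta_j(\lambda)|\ge\lambda/d.$$

*Proof.* Let $P^j$ be the polytope obtained after deleting column $j$, and let $\boldsymbol\kappa(t)$ be the projection of $t\mathbf y$ onto it. This curve is independent of $\mathbf X_j$. The residual of the reduced Lasso problem is $\mathbf r^j=\lambda\boldsymbol\kappa(1/\lambda)$.

*The curve has small increments.* For $t<t'$, put $\boldsymbol\delta=\boldsymbol\kappa(t')-\boldsymbol\kappa(t)$. Monotonicity of projections gives $\mathbf y^\top\boldsymbol\delta\ge0$, and optimality of $\boldsymbol\kappa(t)$ gives $(t\mathbf y-\boldsymbol\kappa(t))^\top\boldsymbol\delta\le0$. Hence $\boldsymbol\kappa(t)^\top\boldsymbol\delta\ge0$, that is,
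$$\|\boldsymbol\kappa(t')-\boldsymbol\kappa(t)\|^2\le\|\boldsymbol\kappa(t')\|^2-\|\boldsymbol\kappa(t)\|^2. \tag{3}$$

*The curve stays near a segment.* Put $t_0=1/(\lambda_*+2)$ and $\mathbf e(t)=\boldsymbol\kappa(t)-\min\{t,t_0\}\mathbf y$. For $t\le t_0$, the vector $-\mathbf e(t)/t$ is the fitted value of the reduced problem. Deleting a column cannot increase the optimal gain, so Lemma 5(2) gives
$$\|\mathbf e(t)\|\le t_0\sqrt{2G_{\lambda_*+2}}=O(L^{-2}).$$
Next, $d\Psi(\lambda_*-1)/(n\ln d)\to\infty$. By Fact 2(d), $N(\mathbf r,\lambda_*-1)\ge2$ for every unit $\mathbf r$. So every $P^j$ lies in the ball of radius $1/(\lambda_*-1)=t_0+O(L^{-2})$. By (3), $\|\boldsymbol\kappa(t)-\boldsymbol\kappa(t_0)\|^2=O(L^{-3})$ for $t\ge t_0$. Thus w.h.p., for all $j$,
$$\sup_t\|\mathbf e(t)\|\le C'L^{-3/2}. \tag{4}$$

*The deleted column barely correlates with $\mathbf e(t)$.* Condition on the other columns and suppose they satisfy (4). The curve $\mathbf e$ has a $d^{-1}$-net of size $O(d^2)$. Indeed, it is 2-Lipschitz on $[0,t_0]$, and beyond $t_0$ we may partition it by the value of $\|\boldsymbol\kappa(t)\|^2$ and use (3).

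At each net point, $|\mathbf X_j^\top\mathbf e|\le2L\|\mathbf e\|$ except with probability $d^{-4}$. Take a union bound over the net and over $j$, and use $\|\mathbf X_j\|\le2L\sqrt n$ between net points. We obtain, uniformly in $j$ and $\lambda$,
$$\mathbf X_j^\top\mathbf r^j/\lambda=\xi_j/\bar\lambda+O(L^{-1/2})=\xi_j/\bar\lambda+o(\eta).$$

If $|\xi_j|\le(1-\eta)\bar\lambda$, the reduced solution therefore satisfies all the KKT conditions, and $\hat\beta_j=0$. If $|\xi_j|\ge(1+\eta)\bar\lambda$, the full residual $\mathbf r$ satisfies $|\mathbf X_j^\top(\mathbf r^j-\mathbf r)|\ge\eta\lambda/2$. Now $\mathbf r^j$ and $\mathbf r$ are the projections of $\mathbf y$ and $\mathbf y-\mathbf X_j\hat\beta_j$ onto $\lambda P^j$. Hence $\|\mathbf X_j\|^2|\hat\beta_j|\ge\eta\lambda/2$, and $|\hat\beta_j|\ge\eta\lambda/(8L^2n)\ge\lambda/d$. ∎

## 4 Classical and quantum algorithms

### 4.1 Searching for columns with a given profile

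Put $m=\lceil(\ln d)^{1/3}\rceil$ and $K=\exp((\ln d)^{3/4})=d^{o(1)}$. Cut $[n]$ at the points $n^{b/m}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_m$. With $k_b=\min\mathcal B_b$, we have $\max\mathcal B_b\lesssim k_b$.

Write $\mathbf y=\sum_b\sigma_b\mathbf w_b$, where $\sigma_b\ge0$ and $\mathbf w_b$ is a unit vector supported on $\mathcal B_b$. The *profile* of column $j$ is $\mathbf z(j)\triangleq(\mathbf X_j^\top\mathbf w_b)_{b\le m}$. It is a standard Gaussian vector, and $\xi_j=\sum_b\sigma_bz_b(j)$. W.h.p. all profiles have norm at most $L+\sqrt m+1$. Note that $\sqrt m=o(\eta L)$.

For $\mathbf a\in\mathbb R^{m'}$ with $m'\le m$, say that column $j$ is *within $t$ of $\mathbf a$* if $|z_b(j)-a_b|\le t$ for all $b\le m'$. Put $N_{\mathbf a}\triangleq de^{-\|\mathbf a\|^2/2}$.

**Lemma 7.** *Let $\|\mathbf a\|\le2L$ and $1\le M\le d$. There is an algorithm that makes*
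$$\lesssim M\max_{b\le m'}\big(k_be^{\|\mathbf a_{\ge b}\|^2/2}\big)^{1/p}$$
*queries, all in the first $m'$ blocks, and returns a set $J$. Unless Fact 2(a) fails or an event of probability $O(K^{-1/2})$ occurs:*

1. *$|J|\le KN_{\mathbf a}$, and every column in $J$ is within $2$ of $\mathbf a$;*
2. *if $M\ge N_{\mathbf a}$, then $J$ contains every column within $1$ of $\mathbf a$;*
3. *if $M\le N_{\mathbf a}/K$, then $|J|\ge M$.*

*Proof.* Test $b$ estimates $z_b(j)$ to within $1/4$ and accepts if the estimate is within $3/2$ of $a_b$. It costs $\lesssim k_b^{1/p}$, by direct reading or by Fact 3. Shifting the Gaussian density gives
$$\tfrac12e^{-a^2/2}\le\mathbb P[|g-a|\le1],\qquad \mathbb P[|g-a|\le2]\le e^{-a^2/2+2|a|}.$$
Here $e^{2\|\mathbf a\|_1}\le e^{4L\sqrt m}=K^{o(1)}$. By Markov's inequality, we may assume that at most $\frac12Kde^{-\|\mathbf a_{\le b}\|^2/2}$ columns are within 2 of $\mathbf a_{\le b}$, for every $b$. The hypothesis of Lemma 4 then holds with
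$$F_b=\min\{d,\,Kde^{-\|\mathbf a_{\le b}\|^2/2}\}\ge d^{-3}.$$

For $p=2$, run Lemma 4 a total of $\lceil K^3M\rceil$ times. Since $F_{b-1}/F_{m'}\le Ke^{\|\mathbf a_{\ge b}\|^2/2}$, the cost is as claimed. A run returns a column not within 2 of $\mathbf a$ with probability at most $d^{-6}$, which proves item 1. It returns each column within 1 of $\mathbf a$ with probability at least $1/(K^2N_{\mathbf a})$, which proves item 2.

In item 3, a Chernoff bound shows that at least $2^{-m-1}N_{\mathbf a}\ge2M$ columns are within 1 of $\mathbf a$. Until $M$ have been found, each run finds a new one with probability at least $2^{-m-2}K^{-2}$. So the runs suffice.

For $p=1$, draw $\lceil K^3Md/N_{\mathbf a}\rceil$ uniform columns and test each until its first rejection. A draw reaches test $b$ with probability at most $F_{b-1}/d$, which bounds the expected cost as claimed. Abort if the cost exceeds $K$ times that bound. The three items follow in the same way. ∎

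### 4.2 The exact path

**Lemma 8.** *The functions $E_1$ and $E_2$ are uniformly continuous on $[0,\pi/2]^2$, and*
$$E_p(\theta,\phi)=\max\Big\{1-u^2-v^2+\frac{v^2}p\ :\ u,v\ge0,\ u^2+v^2\le1,\ u\cos\theta+v\sin\theta\ge\cos\phi\Big\}.$$

*Proof.* Scaling $(u,v)$ down cannot hurt. So an optimum lies on the chord of the unit disc whose endpoints have polar angles $\theta\pm\phi$. For $p=1$ we minimise $u$, obtaining $\max\{0,\cos(\theta+\phi)\}$.

For $p=2$ we minimise $u^2+v^2/2$. On the line through the chord the minimum is $\cos^2\phi/(1+\sin^2\theta)$, attained in the direction $(\cos\theta,2\sin\theta)$. This point is on the chord when $\arctan(2\tan\theta)\le\theta+\phi$. Otherwise convexity puts the optimum at the endpoint of angle $\theta+\phi$. The two points coincide at the transition, which gives continuity. ∎

**Algorithm 1** (Exact path above $\lambda$).

1. List all $\mathbf a\in\mathbb Z^m$ with $\|\mathbf a\|\le(1+\eta)L$ and $\sum_b\sigma_b|a_b|\ge(1-2\eta)\bar\lambda$.
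2. For each, run Lemma 7 with $M=\max\{1,N_{\mathbf a}\}$, keeping at most $KN_{\mathbf a}$ columns. Let $J$ be the union.
3. Read $\mathbf X_J$ and run classical LARS on $(\mathbf X_J,\mathbf y)$ down to $\lambda$.

**Theorem 9.** *For $0\le\lambda\le(1-3\eta)L$, Algorithm 1 returns the exact path above $\lambda$ w.h.p. Its number of queries is*
$$\lesssim nT+\max_{k\in[n]}k^{1/p}d^{E_p(\theta_k,\phi)}. \tag{5}$$
*Its running time obeys the same bound, plus $\lesssim nT$ per kink.*

*Proof.* The list has at most $(5L)^m=K^{o(1)}$ elements, so w.h.p. all calls succeed. By Theorem 6, every column used above $\lambda$ has $|\xi_j|>(1-\eta)\bar\lambda$. Its rounded profile is listed, so it belongs to $J$. By uniqueness, the restricted and full paths agree.

Every listed $\mathbf a$ has norm at least $(1-2\eta)\bar\lambda$, so $|J|\lesssim T$. This accounts for Step 3. Also $N_{\mathbf a}\ge d^{-3\eta}$, so $M\lesssim N_{\mathbf a}$.

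Fix $\mathbf a$ and $b$, and put $k=k_b$, $u=\|\mathbf a_{<b}\|/L$ and $v=\|\mathbf a_{\ge b}\|/L$. The corresponding cost in Lemma 7 is $\lesssim k^{1/p}d^{1-u^2-v^2+v^2/p}$. We have $u^2+v^2\le(1+\eta)^2$, and Cauchy–Schwarz gives $u\cos\theta_k+v\sin\theta_k\ge(1-2\eta)\cos\phi$. Thus $(u,v)/(1+\eta)$ is feasible in Lemma 8 for an angle $\phi+o(1)$, which proves (5). ∎

For $p=1$, the term $k=n$ absorbs $nT$.

### 4.3 Approximate paths

**Theorem 10.** *Fix $0<\epsilon_1<\epsilon<1$, and let $\lambda_*+2\le\lambda\le(1-3\eta)L$. An $\epsilon$-approximate path above $\lambda$ can be found w.h.p. with $\lesssim TC_{\epsilon_1}^{1/p}$ queries.*

*Proof.* Above $L$ the zero vector is exact, by Fact 2(a). For each $\mu\in\{\lambda,\lambda+1,\dots\}$ with $\mu\le L$, we construct one vector valid on $[\mu,\mu+1]$.

Let $\mathbf x$ attain $C_{\epsilon_1}$, and let $\mathcal B_{m'}$ be the last block meeting its support. Put
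$$T_\mu=de^{-\mu^2/2},\qquad M=\lceil KT_\mu\rceil,\qquad a_b=(1-\eta)\mu\|\mathbf x_{\mathcal B_b}\|\quad(b\le m').$$
Then $N_{\mathbf a}\ge T_\mu d^{c\eta}\ge KM$, so Lemma 7 supplies a set $J$ of $M$ columns. Since
$$e^{\|\mathbf a_{\ge b}\|^2/2}\le(T/T_\mu)(d/T)^{\|\mathbf x_{\ge k_b}\|^2}$$
and $T_\mu\le T$, this costs $\lesssim TC_{\epsilon_1}^{1/p}$ queries.

For each $j\in J$,
$$\sum_{b\le m'}\sigma_bz_b(j)\ge(1-\eta)(1-\epsilon_1)\mu-2\sqrt m.$$
The later blocks are never queried. Their contribution to the average of $\xi_j$ over $J$ is thus a centred Gaussian of variance at most 1. It exceeds $-\sqrt L$ except with probability $e^{-L/2}$. So that average is at least $(1-\epsilon)(\mu+1)+\delta L$, for a known constant $\delta>0$.

Lemma 5(3) now gives an explicit vector $\tau\mathbf 1_J$ with gain $\Omega(\min\{1,M/n\})$ at penalty $(1-\epsilon)(\mu+1)$. By Lemma 5(2), $G_\mu\le\min\{L^{-2},K^{o(1)}T_\mu/n\}$, which is smaller. Hence (2) holds throughout $[\mu,\mu+1]$. A union bound over the $O(L)$ values of $\mu$ finishes the proof. ∎

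## 5 Query lower bounds

### 5.1 Finding columns in a half-space

Both lower bounds rest on the following inequality.

**Lemma 11.** *Let $\mathbf x\in\mathbb R^n$ and $\rho=e^{-\|\mathbf x\|^2/2}$. Suppose an algorithm makes $q$ queries and outputs $S\subseteq[d]$. Let $Z$ count the $j\in S$ with $\mathbf X_j^\top\mathbf x\ge\|\mathbf x\|^2$. Then*
$$\mathbb E Z\le2\rho\,\mathbb E|S|+8q\big(\rho\|\mathbf x\|_\infty^2\big)^{1/p}.$$

*Proof.* The density of $\mathcal N(\mathbf x,\mathbf I)$ relative to $\mathcal N(\mathbf 0,\mathbf I)$ is $h(\mathbf g)=e^{\mathbf g^\top\mathbf x-\|\mathbf x\|^2/2}$. On the half-space $H=\{\mathbf g:\mathbf g^\top\mathbf x\ge\|\mathbf x\|^2\}$ it is at least $1/\rho$.

*Classical case.* Let $\mathbb P_j$ be the law in which column $j$ is shifted by $\mathbf x$. Then $\mathbb P[j\in S,\mathbf X_j\in H]\le\rho\,\mathbb P_j[j\in S]$. Let $q_j$ be the expected number of queries to column $j$ under $\mathbb P$. By the chain rule, the relative entropy of the transcript under $\mathbb P$ with respect to $\mathbb P_j$ is at most $q_j\|\mathbf x\|_\infty^2/2$. It bounds the squared $L^2$ distance between the square roots of the two densities. Hence
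$$\mathbb P_j[j\in S]\le2\,\mathbb P[j\in S]+q_j\|\mathbf x\|_\infty^2.$$
Sum over $j$.

*Quantum case.* Purify the input by giving each entry a register $L^2(\mathbb R,\mathcal N(0,1))$, initially holding the constant function 1. The unit vector $g\mapsto e^{x_ig/2-x_i^2/4}$ has inner product $e^{-x_i^2/8}$ with 1. The plane rotation $W_i$ taking 1 to this vector therefore satisfies $\|W_i-I\|\le|x_i|/2$. Let $W^{(j)}=\bigotimes_iW_i$ act on column $j$, so that $W^{(j)}1=\sqrt{h(\mathbf X_j)}$.

Let $\Pi_j$ be multiplication by $\mathbf 1[\mathbf X_j\in H]$, and let $D_j$ be multiplication by $\mathbf 1[\mathbf X_j\in H]/\sqrt{h(\mathbf X_j)}$. Then $\|D_j\|\le\sqrt\rho$. Define
$$B_j\triangleq\Pi_j-D_jW^{(j)},\qquad \Gamma\triangleq\sum_jB_j^\dagger B_j.$$
Each $B_j$ annihilates the initial state and has norm at most 2.

The block $O_{ij}$ of the query operator commutes with multiplication operators, and with every operator on the other entries. So it commutes with $B_{j'}$ for $j'\ne j$, and
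$$\|[B_j,O_{ij}]\|\le\sqrt\rho\,\|[W_i-I,O_{ij}]\|\le\sqrt\rho\,|x_i|.$$
The same holds for the adjoints of the $B_j$. The query is block diagonal in $(i,j)$, so it changes $\langle\Gamma\rangle$ by at most $4\sqrt\rho\|\mathbf x\|_\infty$. Other operations leave $\langle\Gamma\rangle$ unchanged. The final state $\psi$ thus satisfies
$$\sum_j\|B_j\psi\|^2\le4q\sqrt\rho\,\|\mathbf x\|_\infty.$$
Let $R_j$ project onto outputs containing $j$. It commutes with operators on the input, so
$$\|R_j\Pi_j\psi\|\le\|B_j\psi\|+\sqrt\rho\,\|R_j\psi\|.$$
Square and sum over $j$. ∎

### 5.2 The exact path

**Lemma 12.** *Computing $\hat{\boldsymbol\beta}(\bar\lambda)$ to within $d^{-20}$ in each coordinate requires $q\gtrsim nT$ queries.*

*Proof.* It suffices to treat quantum algorithms. The final state $\psi(\mathbf X)$ is a sum of terms that each depend on at most $q$ entries. Let $\mathbf X^{ij}$ be $\mathbf X$ with entry $(i,j)$ resampled. The Efron–Stein decomposition of $\psi$ has degree at most $q$, so
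$$\sum_{i,j}\mathbb E\|\psi(\mathbf X)-\psi(\mathbf X^{ij})\|^2\le2q.$$

Let $R_{\mathbf X}$ project onto outputs that are correct for $\mathbf X$. Let $\mathcal E_j$ be the event that $|\hat\beta_j(\bar\lambda)|\ge1/d$ and $\|\mathbf X\|_{\max}\le2L$. On $\mathcal E_j$, a correct output $\widetilde{\boldsymbol\beta}$ has $|\widetilde\beta_j|\ge1/(2d)$ and, by the KKT conditions,
$$\big|\mathbf X_j^\top(\mathbf y-\mathbf X\widetilde{\boldsymbol\beta})-\bar\lambda\operatorname{sign}\widetilde\beta_j\big|\le d^{-17}.$$
The expression inside the absolute value is quadratic in $X_{ij}$, with leading coefficient $-\widetilde\beta_j$. Given $\widetilde{\boldsymbol\beta}$ and the other entries, this confines $X_{ij}$ to a set of measure $O(d^{-8})$. As $\mathbf X^{ij}$ is independent of $X_{ij}$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}\|R_{\mathbf X}\psi(\mathbf X^{ij})\|^2\big]=O(d^{-8}).$$
Using $\|\mathbf a-\mathbf b\|^2\ge\frac12\|\mathbf a\|^2-\|\mathbf b\|^2$, we get
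$$2q\ge\frac n2\,\mathbb E\Big[\|R_{\mathbf X}\psi(\mathbf X)\|^2\sum_j\mathbf 1_{\mathcal E_j}\Big]-o(1).$$
By Theorem 6, w.h.p. $\gtrsim T$ of the events $\mathcal E_j$ occur. The success probability is at least $2/3$, and the claim follows. ∎

**Theorem 13.** *For $0\le\lambda\le(1-3\eta)L$, every algorithm for the exact path above $\lambda$ makes $\gtrsim nT+\max_kk^{1/p}d^{E_p(\theta_k,\phi)}$ queries.*

*Proof.* Lemma 12 gives the first term. Fix $k$. If $\sin\theta_k\le\eta$, the $k$-th term is $\lesssim nT$ by continuity, so assume $\sin\theta_k>\eta$.

Define $\phi'$ by $\cos\phi'=\frac{1+\eta}{1-\eta}\cos\phi\le1$. Let $(u,v)$ be $1-\eta$ times an optimiser in Lemma 8 for $(\theta_k,\phi')$. Then
$$u^2+v^2\le(1-\eta)^2,\qquad u\cos\theta_k+v\sin\theta_k\ge(1+\eta)\cos\phi,$$
and $1-u^2-v^2+v^2/p=E_p(\theta_k,\phi)+o(1)$.

Let $\mathbf w$ and $\mathbf w'$ be the unit vectors along $\mathbf y_{<k}$ and $\mathbf y_{\ge k}$, padded with zeros. Consider the columns with $\mathbf X_j^\top\mathbf w\ge uL$ and $\mathbf X_j^\top\mathbf w'\ge vL$, omitting the first condition when $k=1$. W.h.p. there are at least $M=d^{1-u^2-v^2}/L^3$ of them. Each has $\xi_j\ge(1+\eta)\bar\lambda$, and so $|\hat\beta_j(\bar\lambda)|\ge1/d$.

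By Theorem 6, w.h.p. the support of $\hat{\boldsymbol\beta}(\bar\lambda)$ has size at most some deterministic $T^+\approx T$. Let $S$ consist of the output coordinates at $\bar\lambda$ of magnitude at least $1/(2d)$. Replace $S$ by the empty set if $|S|>T^+$.

Apply Lemma 11 with $\mathbf x=vL\mathbf w'$. Since $|y_k|\le k^{-1/2}$, we have $\|\mathbf x\|_\infty\le L/(\eta\sqrt k)$. Therefore
$$M/2\le2d^{-v^2}T^++d^{o(1)}q\,(kd^{v^2})^{-1/p}.$$
If the first summand is at least $M/4$, then $d^{1-u^2}\lesssim T$, and the $k$-th term is again $\lesssim nT$. Otherwise $q\gtrsim M(kd^{v^2})^{1/p}\approx k^{1/p}d^{E_p(\theta_k,\phi)}$. ∎

### 5.3 Approximate paths

An approximate solution may be dense and may use any mixture of profiles. We extract a short list of columns from it and then isolate one profile.

**Theorem 14.** *Fix $0\le\epsilon<\epsilon_2<1$, and let $\lambda_*+2\le\lambda\le(1-3\eta)L$. Finding even one vector that satisfies (1) at $\lambda$ requires $\gtrsim TC_{\epsilon_2}^{1/p}$ queries.*

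*Proof.* *A correct output is spread out.* W.h.p. $\approx T$ columns have $\xi_j\ge\lambda+1$, so Lemma 5(3) gives $G_\lambda\gtrsim T/n$. By (2) and Lemma 5(1), a correct output has $s(\widetilde{\boldsymbol\beta})\ge s_0$, for a deterministic $s_0\approx T$. Put $\pi_j=|\widetilde\beta_j|/\|\widetilde{\boldsymbol\beta}\|_1$. Since the gain in (2) is positive,
$$\sum_j\pi_j^2\le1/s_0,\qquad \sum_j\pi_j|\xi_j|\ge(1-\epsilon)\lambda.$$

*Extracting a list.* Let $\epsilon'=(\epsilon+\epsilon_2)/2$, and call $j$ *good* if $|\xi_j|\ge(1-\epsilon')\lambda$. As $\|\boldsymbol\xi\|_\infty\le L$, good columns have $\pi$-mass at least $2\delta$ for a constant $\delta>0$. Put $M=\delta s_0$. The indices with $\pi_j>1/M$ have mass at most $M\sum_j\pi_j^2\le\delta$.

Include each $j$ in $S$ with probability $\min\{1,M\pi_j\}$, taking $S=\varnothing$ if the output is zero. Then $\mathbb E|S|\le M$. In expectation, $S$ contains at least $\delta M/2$ good columns whose profiles have norm at most $2L$.

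*Isolating a profile.* Define the *type* of a column by rounding $z_b(j)$ towards zero if $\sigma_b\ge1/\ln d$, and replacing it by 0 otherwise. There are at most $(5L)^m$ relevant types. So some type $\mathbf a$ of a good column occurs at least $\delta M/(2(5L)^m)\approx T$ times in $S$, in expectation.

The expected number of columns of type $\mathbf a$ in all of $\mathbf X$ is at most $N_{\mathbf a}$. Together with goodness, this gives
$$\|\mathbf a\|\le(1+o(1))\lambda,\qquad \sum_b\sigma_b|a_b|\ge(1-\epsilon'-o(1))\lambda. \tag{6}$$

Let $b_*$ be the last $b$ with $\|\mathbf a_{\ge b}\|\ge\eta L$. For $b\le b_*$, put $\mathbf x=\sum_{i\ge b}a_i\mathbf w_i$. Every column of type $\mathbf a$ satisfies $\mathbf X_j^\top\mathbf x\ge\|\mathbf x\|^2$. Moreover,
$$\|\mathbf x\|_\infty\le\frac{2L\ln d}{\sqrt{k_b}},\qquad e^{-\|\mathbf x\|^2/2}\le d^{-\eta^2}=o\big((5L)^{-m}\big).$$
The first term in Lemma 11 is therefore negligible, and
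$$q\gtrsim T\max_{b\le b_*}\big(k_be^{\|\mathbf a_{\ge b}\|^2/2}\big)^{1/p}. \tag{7}$$

Finally, let $\mathbf x^*=\sum_{b\le b_*}|a_b|\mathbf w_b/\max\{\lambda,\|\mathbf a\|\}$. By (6) and the choice of $b_*$, it is feasible in the definition of $C_{\epsilon_2}$. For $k\in\mathcal B_b$ with $b\le b_*$,
$$k(d/T)^{\|\mathbf x^*_{\ge k}\|^2}\lesssim k_be^{\|\mathbf a_{\ge b}\|^2/2}.$$
So (7) implies the theorem. ∎

## 6 Observations that depend on the design

If $\mathbf y$ depends on $\mathbf X$, marginal screening may fail. However, Fact 2(d) still limits how many columns can be close to joining at once.

**Theorem 15.** *W.h.p. $\mathbf X$ has the following property. For every $\mathbf y$ and every iteration of exact LARS, the next joining time and variable can be found with probability $1-\delta$ in quantum time $\widetilde O(\sqrt{nd}+n^{3/2})$, up to factors polylogarithmic in $1/\delta$.*

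*Proof.* Assume $\|\mathbf X\|_{\max}\le2L$ and Fact 2(d), neither of which involves $\mathbf y$. Given a unit vector $\mathbf r$ and $t\ge0$, call $j$ a *violator* if $|\mathbf X_j^\top\mathbf r|>t$. Let $V$ be the number of violators.

We sample a violator using two tests. The first uses Fact 3 at cost $\widetilde O(\sqrt n)$. It accepts violators and rejects columns with $|\mathbf X_j^\top\mathbf r|\le t-1/L$. The second checks violation exactly, at cost $\widetilde O(n)$. The tail estimates of Section 2.2 give $\Psi(t-1/L)=O(\Psi(t)+1/d)$. By Fact 2(d), the first test accepts at most $C'(V+n\ln d)$ columns in expectation, for a constant $C'\ge1$.

For each power of two $h\le2d$, apply Lemma 4 with
$$F_1=\min\{d,C'(h+n\ln d)\},\qquad F_2=\min\{d,h\}.$$
Each call costs $\widetilde O(\sqrt{nd}+n^{3/2})$. The call with $h/2<V\le h$ succeeds with constant probability. Whichever call succeeds, its output is within a factor 2 of uniform on the violators. Logarithmically many repetitions therefore either sample a violator or establish, with the required confidence, that none exists.

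On the current segment, which starts at the kink $\lambda_t$, the residual $\mathbf r(\mu)$ is affine in $\mu$. The function $|\mathbf X_j^\top\mathbf r(\mu)|-\mu$ is convex, and nonpositive at $\lambda_t$. Within $[0,\lambda_t]$ it is thus positive exactly on a possibly empty interval $[0,\Lambda_j)$. The next joining time is $\max_j\Lambda_j$.

Start at $\mu=0$. Repeatedly sample a $j$ with $|\mathbf X_j^\top\mathbf r(\mu)|>\mu$, compute $\Lambda_j$ in time $O(n)$, and set $\mu=\Lambda_j$. Each round halves the number of violators with probability at least $1/4$, so $O(\log(d/\delta))$ rounds suffice. ∎

## 7 Discussion and future work

For Gaussian designs, the cost of the Lasso path is governed by the whole sequence of tail norms of $\mathbf y$. An exact algorithm must find every profile that enters the path, so its cost is a maximum over profiles. An approximate algorithm may choose one adequate profile, so its cost is a minimum.

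Our bounds are tight in the exponent, but we have not determined the subpolynomial factors. Nor have we located the transition between Results 1 and 2 as $\epsilon$ tends to zero with $d$. The matching bounds assume that $\mathbf y$ is independent of $\mathbf X$ and that the covariance is the identity. It would be interesting to find the corresponding formulas for correlated features, and for a sparse linear model with heavy-tailed noise.
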